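# Exact Matrix Completion at Any Rank from Random Side Features with Sparse Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse interactive model, an $n\times n$ matrix $F=X^TGY$ is generated by side features $X,Y$ and an interaction matrix $G$ with $s$ nonzero entries. We show that $F$ can be completed exactly when every feature vector has up to $c$ wrong coordinates at unknown positions. We assume that the true features have independent subgaussian entries and that no feature takes part in more than $n/\mathrm{polylog}$ interactions. The errors must be bounded, spread over the features, small in spectral norm and independent of the sampling.

If the normalized rows and columns of $G$ have bounded restricted condition number, a sequence of polynomial-time convex programs converges geometrically to $F$ and $G$ from $\tilde O(s+nc)$ random entries. It also corrects every feature that enters the model. If instead $G$ has at most $k$ nonzero entries per row and column, with arbitrary values, $\tilde O(s+nck)$ entries suffice to recover $F$ and $G$. Neither bound involves the rank of $F$, which may be $n$. For Gaussian features, order $s+nc$ entries are necessary.

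---

Lu, Liang, Sun and Bi [1] proposed the sparse interactive model so that $G$ need not have low rank and the features need not be perfect. Their exact recovery theorem still assumes perfect features and scales with the rank. For corrupted features they obtain only a risk bound.

The same division runs through the literature. The exact guarantees of [2, 3, 4, 5] use exact features. Imperfect features lead to risk bounds [6, 7] or, in the recent work of Yang and Ma [8], to an error term proportional to the subspace mismatch. Discarding the features restores exactness, but costs at least $rn$ entries at rank $r$. To our knowledge, no earlier result gives exact completion below this cost when every feature vector is wrong.

We obtain such a result by repairing the features. In regression with corrupted covariates [9], each covariate vector is used once. In matrix completion a wrong feature affects a whole row, so the observed entries can act as parity checks on it. The difficulty is that these checks depend on the unknown $G$ and on the other side's features, which are also wrong.

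The three theoretical parts below treat exact recovery, $\epsilon$-recovery and convergence. The last section gives the algorithmic details.

## 1 Exact Recovery Sampling Complexity

Let $X,Y\in\mathbb R^{d\times n}$ have independent entries with mean zero, variance one and subgaussian norm bounded by a constant. Their columns $x_i,y_j$ describe user $i$ and item $j$. We allow $d>n$. The matrix $G\in\mathbb R^{d\times d}$ is fixed, and $F=X^TGY$. We observe
$$\tilde X=X+\Delta,\qquad \tilde Y=Y+\Gamma,\qquad (F_{ij})_{(i,j)\in\Omega}.$$
The errors $\Delta,\Gamma$ may depend on $X,Y,G$. The set $\Omega$ contains each position with probability $p$, independently of everything else.

Write $L=\log(2nd)$, and $\|\cdot\|$ for the Euclidean or spectral norm. Constants $C,C_0$ depend only on the subgaussian bound. "With high probability" means with failure probability at most $(2nd)^{-20}$. The parameters $s,k,c$ are positive integers.

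**Theorem 1** *Let $\kappa\ge1$ and $0<\alpha\le(C_0\kappa^8L^4)^{-1}$. Suppose $G$ has at most $s$ nonzero entries, and at most $k\le\alpha n$ in each row and column. Assume one of the following cases.*

- *(a) The values of $G$ are arbitrary. Put $h=k$ and $\kappa=1$.*
- *(b) Any $\lceil c/\alpha\rceil$ or fewer nonzero rows $g_a$ of $G$ satisfy*
$$\kappa^{-1}\|\zeta\|\le\Big\|\sum_a\zeta_a\,g_a/\|g_a\|\Big\|\le\kappa\|\zeta\|\quad\text{for all }\zeta,$$
*and the same holds for the columns. Put $h=1$.*

*Suppose each of $\Delta$ and $\Gamma$ satisfies:*

- *(E1) it has at most $c$ nonzero entries per column and at most $\alpha n/h$ per row, all of magnitude at most $\mu$;*
- *(E2) its spectral norm is at most $\sqrt{\alpha n}$.*

*Finally, suppose*
$$pn^2\ge C_0\,\alpha^{-1}L\,\big(s+nc(h+\mu^2)\big).\tag{1}$$
*Give the algorithm of Section 3 the case, the parameters $s,k,c,\alpha$ and any $\epsilon_0\ge\|G\|_F$. With probability at least $1-(2nd)^{-10}$, its iterates satisfy*
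$$\|G_t-G\|_F+\frac1n\|X_t^TG_tY_t-F\|_F\le2^{-t}\epsilon_0\qquad\text{for all }t\ge1.$$
*Computing $t$ iterates takes $\mathrm{poly}(n,d,t)$ arithmetic operations. In case (b), $X_t\to X$ on every feature whose row of $G$ is nonzero, and $Y_t\to Y$ on every feature whose column of $G$ is nonzero.*

All iterations use the same sample, so (1) does not depend on the target accuracy. With the largest permitted $\alpha$ and bounded $\kappa,\mu$, it asks for $O((s+nch)L^5)$ entries. Case (b) includes every $G$ whose nonzero block is square with condition number at most $\kappa$. It also includes direct sums of such blocks at arbitrary scales.

To interpret (E2), let $c'$ be the largest number of errors in one feature.

- For adversarial positions and values, $\|\Delta\|^2\le\mu^2cc'$.
- For fixed positions and independent centered values, matrix Bernstein gives $\|\Delta\|^2\le C\mu^2L(c+c'+L)$ with high probability. This covers flipped or erased $\pm1$ features. For $d\le n$ and bounded $h,\kappa,\mu$, conditions (E1) and (E2) then allow an inverse polylogarithmic fraction of all feature entries to be wrong.

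For example, take $d=n$, random $\pm1$ features and any weighted permutation matrix $G$. Let an adversary flip $c\le\sqrt{\alpha n}/2$ entries in every row and column of $X$ and $Y$. Then $F$ typically has rank $n$, and $O(nc\log^5n)$ entries recover it. We do not claim that (E2), the factor $k$ in case (a), or the powers of $L$ are necessary.

The proof rests on Lemma 1, a deterministic estimate under three conditions A1–A3. Lemmas 2 and 5 verify the conditions, and Section 3 iterates the estimate. We first fix notation.

**The pattern.** Put $\beta=8\alpha$, $\eta=\sqrt\beta$ and $D=|\Omega|/n$. Let $I_j=\{i:(i,j)\in\Omega\}$ and $J_i=\{j:(i,j)\in\Omega\}$. Define $\langle U,V\rangle_\Omega=|\Omega|^{-1}\sum_{\Omega}U_{ij}V_{ij}$, with norm $\|\cdot\|_\Omega$. For $E$ with columns indexed by users and $E'$ with columns indexed by items, set
$$\|E\|_{\rm loc}=D^{-1/2}\max_j\|E_{I_j}\|,\qquad \|E'\|_{\rm loc}=D^{-1/2}\max_i\|E'_{J_i}\|,$$
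where the subscripts select columns.

**Coefficients of the errors.** In case (a), let $M(G)=G^T$ and $A=B=I$. In case (b), let $M(G)$ be the diagonal matrix of row norms of $G$. The columns of $A$ are then the normalized rows of $G$, and those of $B$ are the normalized columns, with zero vectors left unchanged. In both cases
$$G^T=AM(G),\qquad G=BM(G^T).$$
For every $\bar G$,
$$\|M(\bar G)-M(G)\|_F\le\|\bar G-G\|_F,\qquad\|A(M(\bar G)-M(G))\|_F\le\|\bar G-G\|_F,\tag{2}$$
and likewise on the item side.

**A convex measure of sparsity.** Define three polytopes.

- $\mathcal P_G(\lambda)$ consists of $z\in[0,1]^{d\times d}$ with total sum at most $\lambda s$ and all row and column sums at most $\lambda k$.
- $\mathcal P_X(\lambda)$ consists of $z\in[0,1]^{d\times n}$ with column sums at most $\lambda ch$ and $\sum_{i\in I_j}z_{ai}\le\lambda\beta D$ for all $a,j$.
- $\mathcal P_Y(\lambda)$ is defined in the same way using the sets $J_i$.

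A support *lies in* a polytope if its indicator does. For a matrix $u$ of any of the three types, let
$$\|u\|_{\mathcal P}^2=\min_{z\in\mathcal P(6)}\sum_e\frac{u_e^2}{z_e}\qquad(0/0=0).$$
This is a norm of the type studied in [10]. It dominates $\|u\|_F$, with equality when the support of $u$ lies in $\mathcal P(6)$. For a triple $u=(H,Z,Z')$ we add the three squared norms, and we define
$$\mathcal Au=X^THY+\sqrt n\,(AZ)^TY+\sqrt n\,X^TBZ',$$
$$Q_\Omega(u)=\|H\|_F^2+\sum_i\frac{|J_i|}D\|AZ_i\|^2+\sum_j\frac{|I_j|}D\|BZ'_j\|^2.$$

The three conditions are as follows.

**A1** For all $u$, $\big|\|\mathcal Au\|_\Omega^2-Q_\Omega(u)\big|\le\delta^2\|u\|_{\mathcal P}^2$. This also holds when the left side is formed with the complete pattern $[n]^2$.

**A2** For all $H$, both $\|HY\|_F$ and $\|X^TH\|_F$ are at most $2\sqrt n\|H\|_{\mathcal P}$. Every row of $A^TY$ and of $B^TX$ has norm at most $2\sqrt n$.

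**A3** (i) All $|I_j|$ and $|J_i|$ lie in $[D/2,2D]$, and $(s+nch)L\le\beta nD$. (ii) $\|\Delta\|_{\rm loc},\|\Gamma\|_{\rm loc}\le\eta$, and every row of every $\Delta_{I_j}$ and $\Gamma_{J_i}$ has at most $\beta D/h$ nonzero entries.

Write $\theta^*=(G,\Delta,\Gamma)$. For a candidate $\hat\theta=(\hat G,\hat\Delta,\hat\Gamma)$, put
$$H=\hat G-G,\quad E=\Delta-\hat\Delta,\quad E'=\Gamma-\hat\Gamma,\quad \hat F=(\tilde X-\hat\Delta)^T\hat G(\tilde Y-\hat\Gamma),$$
$$\operatorname{err}(\hat\theta)=\max\Big\{\|H\|_F,\ \tfrac{\|G^TE\|_F}{\sqrt n},\ \tfrac{\|M(G)E\|_F}{\sqrt n},\ \tfrac{\|GE'\|_F}{\sqrt n},\ \tfrac{\|M(G^T)E'\|_F}{\sqrt n}\Big\}.$$
Given a base point $(\bar G,\bar\Delta,\bar\Gamma)$, put $\bar X=\tilde X-\bar\Delta$ and $\bar Y=\tilde Y-\bar\Gamma$. The linearization of $\hat F$ at this point is
$$\Psi(\hat\theta)=\bar X^T\hat G\bar Y+(\bar\Delta-\hat\Delta)^T\bar G\bar Y+\bar X^T\bar G(\bar\Gamma-\hat\Gamma).\tag{3}$$

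**Lemma 1** *Assume A1–A3, and let $\bar\Delta,\bar\Gamma,\hat\Delta,\hat\Gamma$ have $\|\cdot\|_{\rm loc}\le2\eta$. Suppose*
$$\|\bar G-G\|_{\mathcal P}\le3\epsilon,\qquad\|G^T(\Delta-\bar\Delta)\|_F\le\sqrt n\epsilon,\qquad\|G(\Gamma-\bar\Gamma)\|_F\le\sqrt n\epsilon.$$
*Suppose also that $v=\big(H,\ M(\bar G)E/\sqrt n,\ M(\bar G^T)E'/\sqrt n\big)$ has $\|v\|_{\mathcal P}\le27\epsilon$. Then $T=\Psi(\hat\theta)-\Psi(\theta^*)$ satisfies*
$$\|F-\Psi(\theta^*)\|_\Omega+\|T-\mathcal Av\|_\Omega\le C\eta\epsilon,\tag{4}$$
$$\operatorname{err}(\hat\theta)+\tfrac1n\|\hat F-F\|_F\le C\kappa\|T\|_\Omega+C(\kappa\delta+\kappa^2\eta)\epsilon.\tag{5}$$

*Proof.* We use two facts, each of which also holds on the item side.

First, for any $U,V\in\mathbb R^{d\times n}$, with the columns of $U$ indexed by users,
$$\|U^TV\|_\Omega\le\|U\|_{\rm loc}\frac{\|V\|_F}{\sqrt n},\qquad\|U\|\le\sqrt{2n}\,\|U\|_{\rm loc}.\tag{6}$$
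The first bound follows by summing $\|U_{I_j}^TV_j\|^2$ over $j$. The second follows from $\frac D2UU^T\preceq\sum_jU_{I_j}U_{I_j}^T$.

Second, let $Z^\circ$ be the restriction of $Z$ to the rows indexed by nonzero columns of $A$. Then
$$\|AZ\|_F\le2\kappa\|Z\|_{\mathcal P},\qquad\|Z^\circ\|_F\le\kappa\|AZ\|_F+2\kappa^2\eta\|Z\|_{\mathcal P}.\tag{7}$$
This is immediate in case (a). In case (b), sort the entries of a column $Z_i^\circ$ by magnitude and split them into blocks of size $\ell=\lceil c/\alpha\rceil$. The norms of all blocks after the first sum to at most $\|Z_i\|_1/\sqrt\ell$. Hence
$$\kappa^{-1}\|Z_i^\circ\|-2\kappa\|Z_i\|_1/\sqrt\ell\ \le\ \|AZ_i\|\ \le\ \kappa\|Z_i\|+\kappa\|Z_i\|_1/\sqrt\ell.$$
Cauchy–Schwarz gives $\sum_i\|Z_i\|_1^2\le6c\|Z\|_{\mathcal P}^2\le\ell\eta^2\|Z\|_{\mathcal P}^2$, and (7) follows.

Now put $\bar H=\bar G-G$, $\bar E=\bar X-X$, $\bar E'=\bar Y-Y$ and
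$$P=A\big(M(\bar G)-M(G)\big),\qquad P'=B\big(M(\bar G^T)-M(G^T)\big).$$
Expanding (3) gives
$$F-\Psi(\theta^*)=\bar E^T[\bar H\bar Y+G\bar E']+[\bar X^T\bar H]\bar E',$$
$$\begin{aligned}T-\mathcal Av={}&\bar E^T[H\bar Y]+[X^TH]\bar E'+E^T[\bar H\bar Y+G\bar E'-P^TY]\\&+[\bar X^T\bar H+\bar E^TG-X^TP']E'.\end{aligned}$$
The four matrices $E,E',\bar E,\bar E'$ have $\|\cdot\|_{\rm loc}\le3\eta$. Every bracket has Frobenius norm at most $C\sqrt n\epsilon$, for the following reasons.

- By A2 and (6), $\|H\bar Y\|_F\le\|HY\|_F+\|H\|_F\|\bar E'\|\le C\sqrt n\|H\|_{\mathcal P}$. The other terms containing $H$ or $\bar H$ are bounded in the same way.
- The terms $G\bar E'$ and $\bar E^TG$ are bounded by hypothesis.
- In case (a), $P^TY=\bar HY$. In case (b), $P^TY$ is a diagonal matrix of Frobenius norm at most $3\epsilon$ times $A^TY$. In both cases A2 applies, and $X^TP'$ is symmetric.

So (6) proves (4).

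Write $v=(H,Z,Z')$. By A1 and (4),
$$Q_\Omega(v)^{1/2}\le\|T\|_\Omega+C(\eta+\delta)\epsilon.\tag{8}$$
Each of $\|H\|_F,\|AZ\|_F,\|BZ'\|_F$ is at most $(2Q_\Omega(v))^{1/2}$. We have $G^TE=\sqrt nAZ-PE$. Also, $M(G)E$ vanishes on the rows omitted from $Z^\circ$. Thus (2) and (6) give
$$\frac{\|G^TE\|_F}{\sqrt n}\le\|AZ\|_F+C\eta\epsilon,\qquad\frac{\|M(G)E\|_F}{\sqrt n}\le\|Z^\circ\|_F+C\eta\epsilon.$$
Together with (7), (8) and the item-side analogues, this bounds $\operatorname{err}(\hat\theta)$ as in (5).

Finally,
$$\hat F-F-\mathcal Av=E^T[H(Y+E')+GE'-P^TY]+[X^TH-X^TP']E'.$$
By the spectral bound in (6), this has Frobenius norm at most $Cn\eta(\epsilon+\operatorname{err}(\hat\theta))$. A1 for the complete pattern gives $\|\mathcal Av\|_F/n\le(2Q_\Omega(v))^{1/2}+27\delta\epsilon$. This completes (5). ∎

### 1.1 A1 and A2 hold with high probability

Condition A1 says that changes in $G$, in the user features and in the item features have nearly orthogonal effects on the sample. In particular, spread feature errors cannot imitate a change of $G$. Spreading plays a similar role in robust PCA [11].

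**Lemma 2** *Fix any $\Omega$ satisfying A3(i). With high probability over $X,Y$, conditions A1 and A2 hold with $\delta^2=C\kappa^2\eta L^2$.*

Recovery of a spread sparse $G$ from all of $X^TGY$, with exact features, was studied in [12]. Related bounds on sparse tensor Gram matrices appear in [13]. Here we need partial observation, and joint control of three sets of unknowns.

We prepare two lemmas. For a set $\mathcal V$ with covering numbers $\mathcal N(\mathcal V,\rho)$, let
$$\mathcal J(\mathcal V)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,\rho)}\,d\rho.$$
Call a set $\mathcal V=-\mathcal V$ of matrices *$r$-thin* if, in spectral norm, its radius is at most $r$ and $\mathcal J(\mathcal V)\le rL^2$. The union or sum of two $r$-thin sets is $Cr$-thin.

**Lemma 3** *Let $\xi$ have independent subgaussian entries with mean zero and variance one. Let $\mathcal V$ be $r$-thin, with Frobenius radius at most $R$, where $R\ge rL^2$. With high probability,*
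$$\sup_{V,V'\in\mathcal V}\big|\langle V\xi,V'\xi\rangle-\langle V,V'\rangle\big|\le CRrL^2.$$

*Proof.* For a set with these two radii and entropy integral $\mathcal J$, Theorem 3.1 of Krahmer, Mendelson and Rauhut [14] gives
$$\sup_V\big|\|V\xi\|^2-\|V\|_F^2\big|\le C\big(\mathcal J(\mathcal J+R)+Rr\big)+x,$$
except with probability
$$2\exp\Big(-C^{-1}\min\Big\{\frac{x^2}{r^2(\mathcal J+R)^2},\frac x{r^2}\Big\}\Big).$$
Apply this to $\mathcal V+\mathcal V$ with $x=CRrL^2$, and polarize. ∎

The next lemma combines Maurey's empirical method, as used in [15], with the entry sampling rule of [16]. It uses matrix Bernstein [17] in the following form. Consider a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, with both variance matrices of norm at most $\sigma^2$. Its norm exceeds $x$ with probability at most $(d_1+d_2)\exp(-x^2/(2\sigma^2+2Rx/3))$.

**Lemma 4** *Let $f_{ej},g_{ej}$ be vectors of norm at most one. Suppose their dimensions and the ranges of $e$ and $j$ are at most $N=(2nd)^{C}$. Let $\mathcal Z$ be a set of weight vectors $z$ with entries in $[0,1]$. Suppose $1\le K\le N$ and*
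$$\Big\|\sum_ez_ef_{ej}f_{ej}^T\Big\|\le K,\qquad\Big\|\sum_ez_eg_{ej}g_{ej}^T\Big\|\le K\qquad\text{for all }z\in\mathcal Z\text{ and all }j.$$
*Let $V(u)$ be block diagonal with blocks $\sum_eu_ef_{ej}g_{ej}^T$. Then*
$$\Big\{V(u):\ \sum_eu_e^2/z_e\le1\text{ for some }z\in\mathcal Z\Big\}$$
*is $C\sqrt K$-thin.*

*Proof.* Fix such $u$ and $z$. Testing a block against unit vectors and applying Cauchy–Schwarz gives $\|V(u)\|\le\sqrt K$.

Let $1/N\le\rho\le\sqrt K$. Discard the coordinates with $|u_e|\le\rho z_e/K$. By the two hypotheses and Cauchy–Schwarz, this changes $V(u)$ by at most $\rho$.

Put $q=C_1K\log N/\rho^2$. Keep each remaining coordinate independently with probability $\pi_e=\min(1,qu_e^2/z_e)$, and divide it by $\pi_e$ if kept. Whenever $\pi_e<1$,
$$\frac{|u_e|}{\pi_e}\le\frac K{q\rho}=\frac{\rho}{C_1\log N},\qquad\frac{u_e^2}{\pi_e}=\frac{z_e}q.$$
Each block therefore has variance at most $K/q=\rho^2/(C_1\log N)$. For large $C_1$, matrix Bernstein shows that all blocks change by at most $\rho$ with probability at least $3/4$. By Markov's inequality, at most $2q$ coordinates are kept with probability at least $1/2$.

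Choose an outcome with both properties. Its coordinates have magnitude at most $N$. Rounding them to multiples of $\rho/N$ costs another $\rho$, and leaves at most $(3N^4)^{2q}$ possible vectors. Hence
$$\log\mathcal N(\mathcal V,6\rho)\le CKL^2/\rho^2,$$
where $\mathcal V$ is the set in the statement. These scales contribute $C\sqrt KL^2$ to $\mathcal J$.

For scales below $6/N$, use $\|u\|\le1$ and $\|V(w)\|\le\sqrt N\|w\|$. The volume bound $\log\mathcal N(\mathcal V,\rho)\le N\log(1+4\sqrt N/\rho)$ shows that they contribute at most $C$. ∎

*Proof of Lemma 2.* For $z\in\mathcal P_X(6)$, summing the constraints over $j$ gives $\sum_iz_{ai}\le12\beta n$. Below we use only the weaker bound $\sum_{i\in I_j}z_{ai}\le12\beta D$. The argument therefore also applies to the complete pattern, where $D=n$. By homogeneity, we may assume that $H,Z,Z'$ have $\|\cdot\|_{\mathcal P}\le1$.

*Step 1: one side at a time.* Consider vectors $g$ with $\sum_bg_b^2/z_b\le1$ for some $z\in[0,1]^d$ of sum at most $6k$. The linear map
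$$Y\mapsto\Big(\sqrt{|I_j|/(nD)}\;g^Ty_j\Big)_j$$
has Frobenius norm $\|g\|$ and spectral norm at most $\sqrt{2/n}\|g\|$. Apply Lemma 4 with coordinate vectors on one side, the scalar $1$ on the other, and $K=6k$. It shows that these maps form a $C\eta$-thin set.

Now apply Lemma 3, rescale, and sum over the rows of $H$. This gives
$$\Big|\frac1{nD}\sum_j|I_j|\,\|Hy_j\|^2-\|H\|_F^2\Big|\le C\eta L^2.\tag{9}$$
The same holds for $X$ and $H^T$, and the first part of A2 follows. The second part is Bernstein's inequality for $2d$ sums of $n\ge CL$ independent subexponential variables, each of mean at most one.

*Step 2: two thin families.* We use the following convexity fact. If $0\le\omega_a\le w$ and $\sum_a\omega_a\le wq$, then $\omega/w$ is a convex combination of indicators of sets of size at most $\lceil q\rceil$.

A subgaussian $d_1\times d_2$ matrix has norm at most $C(\sqrt{d_1}+\sqrt{d_2}+x)$, except with probability $2e^{-x^2}$ [18, Theorem 4.4.5]. By a union bound, with high probability,
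$$\|X_{S,I_j}\|^2\le C(D+|S|L)\qquad\text{for all }S\subseteq[d]\text{ and all }j.$$
Condition on an $X$ satisfying this and Step 1.

Let $V_H$ be the linear map from $Y$ to the sampled entries of $X^THY/\sqrt{nD}$. Its $j$th block is
$$(nD)^{-1/2}\sum_{a,b}H_{ab}\,\phi_{aj}\mathbf e_b^T,\qquad\phi_{aj}=(X_{ai})_{i\in I_j},$$
where $\mathbf e_b$ is a coordinate vector. Since $D\ge L$, we have $\|\phi_{aj}\|^2\le CD$. For $z\in\mathcal P_G(6)$, the convexity fact gives
$$\Big\|\sum_{a,b}z_{ab}\phi_{aj}\phi_{aj}^T\Big\|\le C(kD+sL)\le C\beta nD,\qquad\Big\|\sum_{a,b}z_{ab}\mathbf e_b\mathbf e_b^T\Big\|\le6k.$$
Normalize the $\phi_{aj}$ by $\sqrt{CD}$ and apply Lemma 4 with $K=C\beta n$. The family $\{V_H\}$ is $C\eta$-thin. By Step 1, its Frobenius radius is at most $2$.

Let $V_Z$ map $Y$ to the sampled entries of $(AZ)^TY/\sqrt D$. Its $j$th block is
$$D^{-1/2}\sum_a\sum_{i\in I_j}Z_{ai}\,\mathbf e_iA_a^T.$$
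For $z\in\mathcal P_X(6)$, the weights $\omega_a=\sum_{i\in I_j}z_{ai}$ are at most $12\beta D$ and sum to at most $12chD$. Therefore
$$\Big\|\sum_a\omega_aA_aA_a^T\Big\|\le12\kappa^2\beta D,\qquad\Big\|\sum_a\sum_{i\in I_j}z_{ai}\mathbf e_i\mathbf e_i^T\Big\|\le6ch\le6\beta D.$$
The first bound is immediate in case (a). In case (b), it follows from the convexity fact with sets of size at most $\lceil c/\beta\rceil$. By Lemma 4, $\{V_Z\}$ is $C\kappa\eta$-thin. By (7), its Frobenius radius is at most $C\kappa$.

*Step 3: the quadratic terms.* Apply Lemma 3 to $\{V_H\}\cup\{V_Z\}$ with $\xi=Y$. Uniformly, and up to errors $C\kappa^2\eta L^2$:

- $\|X^THY\|_\Omega^2$ equals $\|V_H\|_F^2$, which equals $\|H\|_F^2$ by Step 1;
- $\|\sqrt n(AZ)^TY\|_\Omega^2$ equals $\sum_i(|J_i|/D)\|AZ_i\|^2$;
- the $\Omega$-inner product of these two matrices equals
$$S(H,Z)=n^{-1/2}\langle X,HAZ\Lambda\rangle,\qquad\Lambda=\operatorname{diag}(|J_i|/D).$$

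Exchanging users and items treats the pair $(H,Z')$. For the pair $(Z,Z')$, apply Lemma 3 with $\xi=(X,Y)$. The two families act on disjoint coordinates, so their Frobenius inner products vanish.

*Step 4: the remaining cross term.* Now regard $X$ as random. The process $S$ has subgaussian increments at scale
$$Cn^{-1/2}\|H_1AZ_1-H_2AZ_2\|_F\le Cn^{-1/2}\big(\kappa\|H_1-H_2\|+\|AZ_1-AZ_2\|\big),$$
where $(H_1,Z_1)$ and $(H_2,Z_2)$ are two index pairs and we used (7).

The set $\{H/\sqrt n\}$ is $C\eta$-thin, by Lemma 4 with coordinate vectors and $K=6k$. The set $\{AZ/\sqrt n\}$ is $C\kappa\eta$-thin, by Step 2 for the complete pattern. Dudley's inequality [18, Theorem 8.1.6] bounds the supremum by $C(\mathcal J+x\cdot\text{diameter})$, except with probability $2e^{-x^2}$. Taking $x=C\sqrt L$ gives
$$\sup|S(H,Z)|\le C\kappa\eta L^2.$$
The item side is symmetric. Expanding $\|\mathcal Au\|_\Omega^2$ now proves A1. ∎

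### 1.2 A3 holds with high probability

**Lemma 5** *Fix $\Delta,\Gamma$ satisfying (E1) and (E2). Under (1), condition A3 holds with high probability over $\Omega$.*

*Proof.* By Chernoff's bound, all degrees lie in $[3pn/4,3pn/2]$ with high probability. Then so does $D$. This gives A3(i), and also $\beta D\ge6\alpha pn$.

Matrix Chernoff [17] states the following. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. If $x$ is at least $2e$ times the norm of the mean, the norm of the sum exceeds $x$ with probability at most $d\,2^{-x/R}$.

Apply this to $\Delta_{I_j}\Delta_{I_j}^T$. Its mean has norm at most $\alpha pn$, and we take $R=c\mu^2$ and $x=6\alpha pn$. Apply the scalar version to the number of nonzero entries in a row of $\Delta_{I_j}$, with $R=1$ and $x=6\alpha pn/h$. In both cases (1) gives $x/R\ge6C_0L$. A union bound, and the same argument for $\Gamma$, prove A3(ii). ∎

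### 1.3 Both terms in the sampling complexity are necessary

**Lemma 6** *Let $X,Y$ be standard Gaussian, and fix any $\Omega$.*

*(i) If $G$ has more than $|\Omega|$ nonzero entries, the observations do not determine $G$, even given its support and the true features.*

*(ii) For each user $i$, set to zero a fixed set $S_i$ of $c\le n$ features whose rows of $G$ are linearly independent. If $|\Omega|<nc$, any estimator equals $F$ with probability zero, even given $G$, $Y$ and the sets $S_i$.*

*Proof.* In (i), the linear map from the supported coefficients to the observations has a nontrivial kernel.

In (ii), some row $i$ has fewer than $c$ observed entries. Condition on these entries and on all true features other than $(X_{ai})_{a\in S_i}$. That vector is then a nondegenerate Gaussian on an affine space of positive dimension. Its affine map to row $i$ of $F$ is almost surely injective, because $Y^T$ is almost surely injective on the fixed $c$-dimensional span of the relevant rows of $G$. So the conditional law of row $i$ has no atoms. ∎

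Thus Theorem 1 has the optimal order, up to logarithmic factors, whenever $h,\kappa,\mu$ are polylogarithmic.

## 2 $\epsilon$-Recovery Sampling Complexity

Now let the observed entries be those of $F^{\rm obs}=F+W_0+W_1$. The matrix $W_0$ is arbitrary, with $\|W_0\|_\Omega\le\tau$, and can represent misspecification. The entries of $W_1$ are independent and centered, with subgaussian norm at most $\sigma$. They are independent of $X,Y,\Omega$.

**Lemma 7** *Assume A1 with $\delta\le1$, and A3. With high probability over $W_1$,*
$$\|W_1\|_\Omega\le C\sigma,\qquad|\langle\mathcal Au,W_1\rangle_\Omega|\le C\sigma\eta\|u\|_{\mathcal P}\quad\text{for all }u.\tag{10}$$

*Proof.* The first bound is Bernstein's inequality. For each coordinate vector $\mathbf e$ of the space of triples, A1 gives $\|\mathcal A\mathbf e\|_\Omega^2\le3$. A union bound over coordinates therefore gives
$$\max_{\mathbf e}|\langle\mathcal A\mathbf e,W_1\rangle_\Omega|\le C\sigma\sqrt{L/(nD)}.$$
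Cauchy–Schwarz gives $\|u\|_1\le\sqrt{6s+12nch}\,\|u\|_{\mathcal P}$. Multiply these bounds and use A3(i). ∎

Combined with the convergence analysis below, this gives the stable form of Theorem 1.

**Theorem 2** *Assume the hypotheses of Theorem 1 and the noise model above. Put*
$$\epsilon_*=C_0(\kappa\tau+\kappa^2\sigma\sqrt\alpha).$$
*Run the algorithm with $\epsilon_0\ge\max(\|G\|_F,\epsilon_*)$ and $\epsilon_t=\max(2^{-t}\epsilon_0,\epsilon_*)$. With probability at least $1-(2nd)^{-10}$,*
$$\|G_t-G\|_F+\frac1n\|X_t^TG_tY_t-F\|_F\le\epsilon_t\qquad\text{for all }t\ge1.$$

Suppose the other hypotheses hold at the value of $\alpha$ that makes (1) an equality. Then the final mean squared error per entry is at most
$$C\kappa^2\tau^2+C\kappa^4\sigma^2\,\frac{L\,(s+nc(h+\mu^2))}{pn^2}.$$
The sparse feature errors increase the parameter count, but leave no error floor when the noise vanishes.

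## 3 Convergence Analysis

Each iteration is a Gauss–Newton step, as in [5], restricted here to a convex region around a sparse center. Halving the radius of such a region and thresholding between rounds is an idea used for sparse linear regression in [19].

For a matrix $w$ of one of the three types, define $\operatorname{Round}_\lambda(w)$ as follows. Minimize $\sum_e(1-z_e)w_e^2$ over $z\in\mathcal P(\lambda)$. Then set to zero every entry of $w$ with $z_e<1/2$.

Start from $\theta_0=(G_0,\Delta_0,\Gamma_0)=(0,0,0)$. Use the radii $\epsilon_t$ of Theorem 2, with $\epsilon_*=0$ in the noiseless case. Given $\theta_t$, compute
$$\bar G=\operatorname{Round}_1(G_t),\qquad\bar Z=\operatorname{Round}_2(M(\bar G)\Delta_t),\qquad\bar Z'=\operatorname{Round}_2(M(\bar G^T)\Gamma_t).\tag{11}$$
Let $\Psi$ be the linearization (3) at $(\bar G,\Delta_t,\Gamma_t)$. Take $\theta_{t+1}$ to be any feasible point whose value is within $\eta^2\epsilon_t^2$ of the optimum of
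$$\begin{aligned}\min_{\hat\theta}\quad&\|\Psi(\hat\theta)-F^{\rm obs}\|_\Omega^2\\
\text{subject to}\quad&\|\hat G-\bar G\|_{\mathcal P}\le6\epsilon_t,\qquad\|\hat\Delta\|_{\rm loc}\le2\eta,\qquad\|\hat\Gamma\|_{\rm loc}\le2\eta,\\
&\|M(\bar G)\hat\Delta-\bar Z\|_{\mathcal P}\le12\sqrt n\epsilon_t,\\
&\|M(\bar G^T)\hat\Gamma-\bar Z'\|_{\mathcal P}\le12\sqrt n\epsilon_t.\end{aligned}\tag{12}$$
The repaired features are $X_t=\tilde X-\Delta_t$ and $Y_t=\tilde Y-\Gamma_t$.

The estimates $\Delta_t,\Gamma_t$ are never themselves thresholded, since that could increase their spectral norms. Sparsity is carried separately by the centers $\bar Z,\bar Z'$.

The proof has three steps. Lemma 8 controls the rounding, Lemma 9 shows that the truth remains feasible, and Theorem 3 closes the induction.

**Lemma 8** *If the support of $w^*$ lies in $\mathcal P(\lambda)$, then the support of $\operatorname{Round}_\lambda(w)$ lies in $\mathcal P(2\lambda)$, and*
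$$\|\operatorname{Round}_\lambda(w)-w^*\|_F\le3\|w-w^*\|_F.$$

*Proof.* The indicator of the retained set is at most $2z$, which gives the first claim. The indicator of the support of $w^*$ is feasible in the minimization. So the discarded squared mass is at most
$$2\sum_e(1-z_e)w_e^2\le2\sum_{e:\,w_e^*=0}w_e^2\le2\|w-w^*\|_F^2.$$
The triangle inequality finishes the proof. ∎

**Lemma 9** *Assume A3, $\operatorname{err}(\theta_t)\le\epsilon_t$ and $\|\Delta_t\|_{\rm loc},\|\Gamma_t\|_{\rm loc}\le2\eta$. Then $\theta^*$ satisfies every constraint of (12) with its right side halved.*

*Proof.* The local norm constraints follow from A3. By Lemma 8, the support of $\bar G$ lies in $\mathcal P_G(2)$. Hence
$$\|\bar G-G\|_{\mathcal P}=\|\bar G-G\|_F\le3\epsilon_t.$$

Next, the support of $M(\bar G)\Delta$ lies in $\mathcal P_X(2)$. In case (b), it is contained in the support of $\Delta$. In case (a), each column of $\bar G^T\Delta$ combines at most $c$ rows of $\bar G$, so it has at most $2ck$ nonzero entries. Each row combines at most $2k$ rows of $\Delta$, so it has at most $2\beta D$ nonzero entries in any $I_j$.

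By (2) and (6),
$$\|M(\bar G)(\Delta_t-\Delta)\|_F\le\sqrt n\epsilon_t+3\epsilon_t\cdot3\eta\sqrt{2n}\le2\sqrt n\epsilon_t.$$
By Lemma 8, $M(\bar G)\Delta-\bar Z$ has Frobenius norm at most $6\sqrt n\epsilon_t$, and its support lies in $\mathcal P_X(6)$. Its $\mathcal P$-norm therefore obeys the same bound. The item side is symmetric. ∎

**Theorem 3** *Assume A1–A3 and (10), with $\kappa\delta+\kappa^2\eta$ at most a sufficiently small constant. Then for all $t\ge1$,*
$$\operatorname{err}(\theta_t)+\tfrac1n\|X_t^TG_tY_t-F\|_F\le\epsilon_t.$$

*Proof.* Since $\|M(G)\|_F=\|M(G^T)\|_F=\|G\|_F$, inequality (6) gives $\operatorname{err}(\theta_0)\le\epsilon_0$.

Suppose the hypotheses of Lemma 9 hold at time $t$. Write $\epsilon=\epsilon_t$ and $\hat\theta=\theta_{t+1}$. By Lemma 9 and the triangle inequality, the three components of $v$ have $\mathcal P$-norms at most $9\epsilon$, $18\epsilon$ and $18\epsilon$. Thus $\|v\|_{\mathcal P}\le27\epsilon$, and Lemma 1 applies.

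Comparing the objective at $\hat\theta$ and at the feasible point $\theta^*$ gives
$$\|T\|_\Omega^2\le2\langle T,\ F-\Psi(\theta^*)+W_0+W_1\rangle_\Omega+\eta^2\epsilon^2.$$
By (4) and (10),
$$\langle T,W_1\rangle_\Omega=\langle\mathcal Av,W_1\rangle_\Omega+\langle T-\mathcal Av,W_1\rangle_\Omega\le C\sigma\eta\epsilon.$$
Bounding the other terms by Cauchy–Schwarz and (4), we obtain
$$\|T\|_\Omega\le C\big(\eta\epsilon+\tau+\sqrt{\sigma\eta\epsilon}\big).$$
The right side of (5) is therefore at most
$$C(\kappa\delta+\kappa^2\eta)\epsilon+C\kappa\tau+C\kappa\sqrt{\sigma\eta\epsilon}.$$
The first term is at most $\epsilon/4$ by assumption. The other two total at most $\epsilon/4$, because $\epsilon\ge\epsilon_*$ and $C_0$ is large. Since $\epsilon/2\le\epsilon_{t+1}$, the claim holds at time $t+1$. The local norm bounds hold at that time by feasibility, so the induction continues. ∎

*Proof of Theorems 1 and 2.* The set $\Omega$ is independent of $(X,Y,\Delta,\Gamma)$. Lemmas 2, 5 and 7 therefore give A1–A3 and (10) simultaneously, with the stated probability. Moreover,
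$$\kappa\delta+\kappa^2\eta\le C\kappa^2\alpha^{1/4}L\le CC_0^{-1/4},$$
so Theorem 3 applies when $C_0$ is large.

In case (b), $\|M(G)(X_t-X)\|_F\le\sqrt n\epsilon_t$, where $M(G)$ is the diagonal matrix of row norms. Without noise, this proves convergence of every feature with a nonzero row. The item side is symmetric. The operation count is verified below. ∎

## 4 Algorithm

Each round has two computational steps.

**Updating the centers.** Each of the three roundings in (11) is a linear program with $O(d^2+nd)$ variables and constraints. After adding slack variables, its constraint matrix has entries in $\{0,\pm1\}$, so it can be solved in polynomially many arithmetic operations [20].

**Updating $G$, $X$ and $Y$.** The map $\Psi$ is affine, and the local norm constraints are linear matrix inequalities. A constraint $\|u\|_{\mathcal P}\le R$ is equivalent to the existence of $y,z$ with
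$$z\in\mathcal P(6),\qquad\sum_ey_e\le R^2,\qquad\begin{pmatrix}y_e&u_e\\u_e&z_e\end{pmatrix}\succeq0\quad\text{for all }e.$$
So (12) is a semidefinite program of polynomial size.

It remains to check that this program is well conditioned. Rescale so that $\epsilon_0=1$. The feasible set lies in a ball of polynomial radius. By A2, (6) and the noise bounds, the objective is polynomially bounded there.

By the proof of Lemma 9, at $\theta^*$ each constrained $u$ has $\|u\|_F\le R/2$ and a support $S$ lying in $\mathcal P(6)$. If $u$ has $N$ coordinates, take
$$z=\tfrac12\mathbf 1_S+\tfrac1{4N}\mathbf 1,\qquad y_e=\frac{u_e^2}{z_e}+\frac{R^2}{4N}.$$
Every constraint then holds strictly, and the feasible set contains a ball of radius $2^{-O(t)}/\mathrm{poly}(n,d)$. The ellipsoid method [20] therefore returns a feasible point of the required accuracy in $\mathrm{poly}(n,d,t)$ operations.
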